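# Near-Optimal Private Subspace Clustering without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering fits $k$ linear subspaces of dimension $q$ to $n$ points in $\mathbb R^d$. Existing utility guarantees for efficient private subspace clustering need well-separated data or a stochastic model. We treat arbitrary points in the unit ball. For any fixed $\gamma>0$, we give an $\varepsilon$-differentially private algorithm that publishes a rule for labeling points. The resulting partition has expected sum-of-squares cost at most $(1+\gamma)\mathrm{OPT}+\tilde O(kq/\varepsilon)$, with no dependence on $d$. One round of private PCA then releases the subspaces under $(\varepsilon,\delta)$-privacy, with the same ratio and additive error $\tilde O(kq\sqrt d/\varepsilon)$. For fixed $k,q,\gamma$, both algorithms run in time almost linear in $n$ and polynomial in $d$. The time is exponential in a polynomial of $k$, $q$ and $1/\gamma$. We also show that both additive errors are optimal up to logarithmic factors when $n$ and $d$ are large enough and the privacy parameters are small. The lower bound for rules assumes $k\ge2$ and even $q$.

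## 1 Introduction

Many datasets about people, such as face images, ratings and medical records, are modeled as lying near a union of low-dimensional subspaces. Wang, Wang and Singh [1] began the study of how to find these subspaces while keeping each person's entire record differentially private. They proposed two methods. The first uses sample-and-aggregate [2], and its utility analysis requires a strong separation condition or a stochastic model. The second is a Gibbs sampler for the exponential mechanism [3]. It has no utility bound, and its privacy guarantee holds only in the limit.

This leaves a basic question open: *how well can an arbitrary dataset be clustered into subspaces, privately and efficiently?* There are three obstacles. Optimal subspaces are unstable, so solutions computed on subsamples need not agree. The exponential mechanism on a net of all solutions has error $\tilde O(kqd/\varepsilon)$ and enumerates $n^{O(kqd)}$ candidates. Finally, exact labels cannot be published privately [4].

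We answer the question by privately learning a *labeling rule*, which each participant applies to their own point. Subspaces are estimated afterwards. For data in the unit ball and any fixed approximation ratio $1+\gamma$, the additive errors in total squared distance are as follows.

| Output | Privacy | Upper bound | Lower bound |
|---|---|---|---|
| Labeling rule | $\varepsilon$ | $\tilde O(kq/\varepsilon)$ (Thm. 3.4) | $\Omega(kq/\varepsilon)$ for $k\ge2$, even $q$, $d\ge kq$ (Thm. 5.2) |
| $k$ subspaces | $(\varepsilon,\delta)$ | $\tilde O(kq\sqrt d/\varepsilon)$ (Thm. 4.1) | $\Omega(kq\sqrt d/\varepsilon)$ for $d\gg q+\log k$ (Thm. 5.1) |

The lower bounds also need $n$ large enough and $\varepsilon,\delta$ small enough. The subspace error matches, up to logarithms, that of private PCA run on each cluster with the labels given. For every $\xi>0$, both algorithms take time $2^{\mathrm{poly}(k,q,1/\gamma,1/\xi)}n^{\xi}(nd^2+d^3)$.

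The proof has two main ingredients. The first is a private random walk on ellipsoids. It produces a list of candidate solutions, of size $O(n^\xi)$ for fixed parameters, one of which is nearly optimal. The second is a compression of each candidate into a rule described by $\tilde O(kq)$ bits, given public randomness. The walk controls the running time, and the compression controls the error of private selection.

**Related work** For one subspace, Dwork et al. [5] obtain error $\tilde O(q\sqrt d/\varepsilon)$, and [6, 7] improve on this for nearly low-rank data. For $k$-means, [8, 9] project the data, cluster it privately and then recover the centers. We follow the same outline. To our knowledge, no private approximation scheme with our guarantees was known for unions of subspaces.

Without privacy, multiplicative approximation is NP-hard when $k$ is part of the input [10], and an approximation scheme exists for fixed $k,q$ [11]. Faster schemes for bounded integer inputs use coresets [12, 13, 14], which reveal individual points. Random projections for this problem appear in [15].

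We borrow several ideas. Sampling a point and guessing its cluster is used in [16], and grouping points by distance scale in [12]. Our determinant potential is that of the ellipsoid method. Our first projection is a standard subspace embedding [17]. Selecting from a small random family of hypotheses follows the probabilistic representations of [18]. The lower bounds use fingerprinting [19, 20, 21] and packing [22].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. For a symmetric matrix $Q$, put $Q(y)=y^\top Qy$. Ties are broken by the smallest index. The notation $\tilde O$ hides logarithms of $n,k,q,1/\delta$ and polynomial factors in $1/\gamma$.

Running times assume unit-cost real arithmetic, exact sampling, and eigendecomposition of a $d\times d$ matrix in time $O(d^3)$.

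### 2.2 Subspace clustering

A dataset $\mathcal X=(x_1,\dots,x_n)$ consists of $n\ge2$ points of $\mathbb R^d$ with $\|x_i\|\le1$. For a tuple $\mathcal C=(\mathcal S_1,\dots,\mathcal S_k)$ of subspaces of dimension $q\ge1$, define
$$\mathrm{cost}(\mathcal C;\mathcal X)=\sum_{i=1}^n\min_j \mathrm{dist}^2(x_i,\mathcal S_j),\qquad \mathrm{OPT}=\min_{\mathcal C}\mathrm{cost}(\mathcal C;\mathcal X).$$
This is $n$ times the objective in [1]. We fix a minimizer $\mathcal C^*=(\mathcal S_1^*,\dots,\mathcal S_k^*)$.

A *rule* is a map $\rho:\mathbb R^d\to[k]$. Its cost is that of the partition it induces:
$$\mathrm{cost}(\rho;\mathcal X)=\min_{\mathcal C}\sum_{i=1}^n\mathrm{dist}^2(x_i,\mathcal S_{\rho(x_i)}).\tag{1}$$
It is computed by running PCA on each part.

### 2.3 Differential privacy

**Definition 2.1** ([23]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal X')\in E]+\delta$ for all events $E$ and all datasets that differ in one point. It is $\varepsilon$-private if this holds with $\delta=0$.*

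Throughout, $0<\varepsilon\le1$. When a private rule is published and each participant evaluates it on their own point, the labels satisfy joint differential privacy [24]. This is consistent with [4], since the labels themselves are not published.

## 3 Rule-based private subspace clustering

In this section we reduce the dimension, privately list candidate solutions, and compress the candidates into rules. We fix $\gamma\in(0,1/10]$ and $\xi\in(0,1]$. The word "poly" denotes a polynomial in $k,q,1/\gamma,1/\xi$.

### 3.1 Dimension reduction

Let $M=\lceil10^4(kq/\gamma)^2\rceil$, and let $\Phi\in\mathbb R^{M\times d}$ have independent $\mathcal N(0,1/M)$ entries.

**Lemma 3.1** (Embedding). *Let $V=\mathcal S_1^*+\dots+\mathcal S_k^*$. With probability at least $0.95$, the map $\Phi$ is injective on $V$, and there are $e_i\ge0$ with $\sum_ie_i\le\gamma\,\mathrm{OPT}$ such that*
$$\big|\,\|\Phi(x_i-v)\|^2-\|x_i-v\|^2\big|\le2\gamma\|x_i-v\|^2+e_i\qquad\text{for all }i\text{ and all }v\in V.\tag{2}$$

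The proof is in Appendix A. Eq. (2) controls the distance from each point to every optimal subspace, including those it does not belong to. This lets us transfer labels back to $\mathbb R^d$.

### 3.2 A private list of candidates

Even in $\mathbb R^M$, a sufficiently fine net of solutions has size $n^{\Theta(kqM)}$. We avoid it by first learning, for each cluster, coordinates in which a coarse net suffices. The parameters are
$$J=\lceil2\log_2(Mn/\gamma)\rceil,\quad B=2M+4J,\quad\Lambda=64kJB/\gamma,\quad a=\lceil4k^2M^3/\xi\rceil,$$
$$R_1=\Lambda^a,\qquad R_2=(\Lambda R_1^2)^a,\qquad K=\lceil3\cdot2^{kMJ/(2a)}\rceil .$$
Let $\Omega$ be the set of nonzero vectors in $[-2,2]^M$ whose coordinates are multiples of $1/(R_2\sqrt{MB})$. Then $|\Omega|\le(\Lambda R_2)^M$. Given a budget $\varepsilon'\in(0,1]$, set
$$\varepsilon_0=\frac{\varepsilon'}{2J^2K},\qquad\theta=\frac{\gamma}{2R_2^2+3J^3K|\Omega|}.$$

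---
**Algorithm 1** Private ellipsoid refinement

1. **Input:** $y_1,\dots,y_n\in\mathbb R^M$ and $\varepsilon'$.
2. **Walks:** Run $K$ independent walks. Each starts in the state $L_1=\dots=L_k=I$ and makes $J$ steps of the following kind.
   - Choose $s\in\{0,\dots,J-1\}$, $j\in[k]$ and $R\in\{R_1,R_2\}$ uniformly and independently.
   - Form the *class* $Y_s=\{i:2^{-s}<\min_l\|L_ly_i\|^2\le2^{1-s}\}$. For $\omega\in\Omega$, let $n_\omega$ count the $i\in Y_s$ for which $L_jy_i/\|L_jy_i\|$ rounds coordinatewise to $\omega$.
   - Draw $\omega\in\Omega$ with probability proportional to $n_\omega+1/\varepsilon_0$, and put $u=\omega/\|\omega\|$.
   - Replace $L_j$ by $(I-(1-1/R)uu^\top)L_j$.
3. **Enumeration:** For every visited state, and all symmetric $Z_1,\dots,Z_k$ whose entries are multiples of $\theta/M$ in $[-2B,2B]$, form $Q_j=L_j^\top Z_jL_j$.
4. **Output:** all tuples $(Q_1,\dots,Q_k)$ so formed with $0\preceq Q_j\preceq(1+\gamma)I$ for every $j$.

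---

The next lemma is our main technical result.

**Lemma 3.2** (Private list). *Algorithm 1 is $(\varepsilon'/J)$-private. On every input it outputs at most $2^{\mathrm{poly}}n^\xi$ tuples, in time $2^{\mathrm{poly}}n^{1+\xi}$. Suppose that $H_1,\dots,H_k$ are orthogonal projections on $\mathbb R^M$ and that*
$$\sum_i\min_jH_j(y_i)\le1,\qquad\sum_{i\in\mathcal I}\|y_i\|^2\le1+\varepsilon'|\mathcal I|\quad\text{for all }\mathcal I\subseteq[n].\tag{3}$$
*Then with probability at least $0.95$ some output tuple satisfies*
$$Q_j\succeq H_j\ \text{ for all }j,\qquad\sum_i\min_jQ_j(y_i)\le\sum_i\min_jH_j(y_i)+5\gamma.\tag{4}$$

Appendix B contains the proof. The idea is that, until the coordinates are adequate, the walk makes a correct contraction by some factor $R$ with probability at least $R^{-1/a}$. The product of all correct contraction factors is at most $2^{kMJ/2}$. A whole walk therefore succeeds with probability at least $2^{-kMJ/(2a)}$, which is a small negative power of $n$.

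### 3.3 Compressing candidates into rules

Call $Q$ *admissible* if $0\preceq Q\preceq I$ and $\mathrm{rank}(I-Q)\le q$. Write such a matrix as $I-\sum_{l\le q}b_lu_lu_l^\top$, with orthonormal $u_l$ and $b_l\in[0,1]$. Let $\mathcal S(Q)\subseteq\mathbb R^{M+q}$ be spanned by the orthonormal vectors $(\sqrt{b_l}\,u_l,\sqrt{1-b_l}\,\mathbf e_l)$, where $\mathbf e_l$ are the standard basis vectors. With $y^+=(y,0)$, we have
$$Q(y)=\mathrm{dist}^2(y^+,\mathcal S(Q)).\tag{5}$$

Put $p=\lceil\ln(2k)/\gamma\rceil$, $r=\lceil2p/\gamma\rceil$ and $m=q+r$. Let $\Psi\in\mathbb R^{m\times(M+q)}$ have independent $\mathcal N(0,1/r)$ entries. Let $N(Q)\in\mathbb R^{r\times m}$ have orthonormal rows orthogonal to $\Psi\mathcal S(Q)$. We compute it by Gram–Schmidt, using only the restriction of $\Psi$ to $\mathcal S(Q)$. The *code* $\bar N(Q)$ is $N(Q)$ with each entry rounded to the nearest multiple of $1/(m^3n)$.

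**Lemma 3.3** (Compression). *Fix admissible $Q_1,\dots,Q_k$ and $y\in\mathbb R^M$. Let $\hat\jmath$ minimize $\|\bar N(Q_j)\Psi y^+\|$. Then*
$$\mathbb E_\Psi\,Q_{\hat\jmath}(y)\le(1+5\gamma)\min_jQ_j(y)+\|y\|^2/n.$$

The proof is in Appendix A. A projection to only $q+r$ dimensions need not preserve the optimal cost. We use it only to assign labels, and we score those labels in the original space.

For $0\preceq Q\preceq(1+\gamma)I$, define the admissible matrix $\hat Q$ by dividing the $q$ smallest eigenvalues of $Q$ by $1+\gamma$ and replacing the others by $1$.

---
**Algorithm 2** Private labeling rule

1. **Input:** $\mathcal X$ and $\varepsilon$. Set $h=\lceil\log_2n\rceil$ and $\varepsilon'=\varepsilon/(2h)$.
2. **Candidates:** Repeat the following $h$ times, with fresh independent $\Phi$ and $\Psi$.
   - For each $T\in\{2/\varepsilon',4/\varepsilon',\dots,2^J/\varepsilon'\}$, run Algorithm 1 on $y_i=\Phi x_i/\sqrt T$.
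   - Replace every output tuple by its codes $(\bar N(\hat Q_1),\dots,\bar N(\hat Q_k))$, and remove duplicates.
   - For each remaining tuple $(\bar N_1,\dots,\bar N_k)$, add the rule $\rho(x)=\arg\min_j\|\bar N_j\Psi(\Phi x)^+\|$ to a set $\mathcal R$.
3. **Output:** a rule $\rho\in\mathcal R$, drawn with probability proportional to $\exp(-\varepsilon\,\mathrm{cost}(\rho;\mathcal X)/4)$.

---

The three lemmas give our main theorem, which is proved in Appendix C.

**Theorem 3.4.** *Algorithm 2 is $\varepsilon$-private. Run it with $\gamma$ and $\xi$ divided by a suitable absolute constant. Then it takes time $2^{\mathrm{poly}}n^\xi(nd^2+d^3)$, and for every dataset in the unit ball,*
$$\mathbb E\,\mathrm{cost}(\rho;\mathcal X)\le(1+\gamma)\mathrm{OPT}+O\!\left(\frac{krm\ln(mn)}{\varepsilon}\right),\tag{6}$$
*where $r=O(\gamma^{-2}\ln 2k)$ and $m=q+r$.*

### 3.4 Discussion

Algorithm 1 can only sample reliably from very large classes. It might seem that the points in smaller classes must be charged to the additive error. Instead, they are handled by making the final grid finer, which affects only the running time. The enlarged list could in turn increase the error of private selection. Removing duplicate codes prevents this, because there are only $\exp(\tilde O(kq))$ possible tuples of codes.

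## 4 Private subspace release via PCA

Run Algorithm 2 with budget $\varepsilon/2$, and let $\Sigma_j=\sum_{i:\rho(x_i)=j}x_ix_i^\top$. Let $E_1,\dots,E_k$ be independent symmetric matrices whose entries on and above the diagonal are independent centered Gaussians with standard deviation $4\sqrt{\ln(1.25/\delta)}/\varepsilon$. Release $\hat{\mathcal C}$, whose $j$th member is the top $q$-dimensional eigenspace of $\Sigma_j+E_j$.

**Theorem 4.1.** *For $\delta\in(0,1)$, this algorithm is $(\varepsilon,\delta)$-private and has the running time of Theorem 3.4. For every dataset in the unit ball,*
$$\mathbb E\,\mathrm{cost}(\hat{\mathcal C};\mathcal X)\le(1+\gamma)\mathrm{OPT}+O\!\left(\frac{kq\sqrt{d\ln(2/\delta)}+krm\ln(mn)}{\varepsilon}\right).$$

The proof, in Appendix C, applies the analysis of [5] to each part. The output has exactly $k$ subspaces of dimension $q$. The guarantee concerns cost because, without further assumptions, the optimal subspaces need not be identifiable.

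## 5 Lower bounds

We now show that a larger constant approximation ratio does not reduce either additive error by more than logarithmic factors. Both results allow unlimited computation. They are proved in Appendix D.

**Theorem 5.1** (Subspaces). *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge1$, $\max\{q,\ln k,\alpha\}\le cd$, $\delta\le\varepsilon/\sqrt d$ and $n\ge kq\sqrt d/\varepsilon$. If an $(\varepsilon,\delta)$-private algorithm satisfies $\mathbb E\,\mathrm{cost}(\hat{\mathcal C};\mathcal X)\le\alpha\,\mathrm{OPT}+t$ for all $\mathcal X$, then*
$$t\ge c\,kq\sqrt{d/\alpha}\,/\varepsilon.$$

**Theorem 5.2** (Rules). *Let $k\ge2$, let $q$ be even, and suppose $d\ge kq$, $\varepsilon\le1/320$ and $n\ge kq/\varepsilon$. If an $\varepsilon$-private algorithm satisfies $\mathbb E\,\mathrm{cost}(\rho;\mathcal X)\le t$ whenever $\mathrm{OPT}=0$, then $t=\Omega(kq/\varepsilon)$.*

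## 6 Conclusion

We gave private approximation schemes for subspace clustering of arbitrary bounded data. At any fixed ratio above one, and in the parameter ranges of Section 5, the optimal additive error is $\tilde\Theta(kq/\varepsilon)$ for a labeling rule and $\tilde\Theta(kq\sqrt d/\varepsilon)$ for the subspaces. The constants in our running time are far too large for practical use, and we report no experiments. It remains open whether time $2^{\tilde O(kq)}$ times a fixed polynomial in $n,d$ is achievable, and what the best dependence of the error on $\gamma$ is.

## Appendix A Proofs for the two random projections

*Proof of Lemma 3.1.* Let $D=\dim V\le kq$ and $G=\Phi^\top\Phi-I$. Put $w_i=x_i-P_Vx_i$, so that $\sum_i\|w_i\|^2\le\mathrm{OPT}$. In any orthonormal basis, the entries of $G$ are centered, with variance $2/M$ on the diagonal and $1/M$ elsewhere. Therefore
$$\mathbb E\|P_VGP_V\|_F^2=\frac{D(D+1)}M,\quad\mathbb E\|P_VGw_i\|^2=\frac DM\|w_i\|^2,\quad\mathbb E|G(w_i)|\le\sqrt{\tfrac2M}\,\|w_i\|^2.$$
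Set $e_i=\|P_VGw_i\|^2/\gamma+|G(w_i)|$. Then $\mathbb Ee_i\le\gamma\|w_i\|^2/50$. By Markov's inequality, with probability at least $0.95$ we have both $\|P_VGP_V\|\le\gamma$ and $\sum_ie_i\le\gamma\,\mathrm{OPT}$. The first bound gives injectivity.

For $v\in V$, write $x_i-v=b+w_i$ with $b\in V$. Then
$$|G(b+w_i)|\le\gamma\|b\|^2+2\|b\|\,\|P_VGw_i\|+|G(w_i)|\le2\gamma\|b\|^2+e_i.$$
Since $\|b\|\le\|x_i-v\|$, Eq. (2) follows. ∎

*Proof of Lemma 3.3.* Put $v_j=Q_j(y)$ and $W_j=\|N(Q_j)\Psi y^+\|^2$. The matrix $N(Q_j)\Psi$ vanishes on $\mathcal S(Q_j)$. The restriction of $\Psi$ to $\mathcal S(Q_j)^\perp$ is independent of $N(Q_j)$. By Eq. (5), $W_j$ is thus distributed as $v_j\chi_r^2/r$. We will not need independence across $j$.

Let $\kappa$ be the maximum of $v_j/W_j$ over those $j$ with $v_j>0$, or zero if there are none. Since $\mathbb E(\chi_r^2)^{-p}=\prod_{l=1}^p(r-2l)^{-1}$,
$$(\mathbb E\kappa^2)^{1/2}\le(\mathbb E\kappa^p)^{1/p}\le\frac{k^{1/p}}{1-2p/r}\le\frac{e^\gamma}{1-\gamma}.$$

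Let $j_0$ minimize $v_j$. Rounding changes each $N(Q_j)$ by at most $1/(2m^2n)$ in norm, so
$$\sqrt{W_{\hat\jmath}}\le\sqrt{W_{j_0}}+\|\Psi y^+\|/(m^2n).$$
Using $1+1/\gamma\le m$, we obtain
$$v_{\hat\jmath}\le\kappa W_{\hat\jmath}\le\kappa\left((1+\gamma)W_{j_0}+\frac{\|\Psi y^+\|^2}{m^3n^2}\right).$$
The $L^2$ norm of $W_{j_0}$ is $v_{j_0}\sqrt{1+2/r}\le(1+\gamma)v_{j_0}$. The $L^2$ norm of $\|\Psi y^+\|^2$ is at most $m\|y\|^2$. Apply Cauchy–Schwarz and the inequality $e^\gamma(1+\gamma)^2/(1-\gamma)\le1+5\gamma$, which holds for $\gamma\le1/10$. ∎

## Appendix B Proof of Lemma 3.2

### B.1 Privacy and running time

Given the current state and $(s,j,R)$, a step outputs $\omega$ with probability
$$\frac{n_\omega+1/\varepsilon_0}{|Y_s|+|\Omega|/\varepsilon_0}.\tag{7}$$
Replacing one point changes each of $n_\omega$ and $|Y_s|$ by at most one. The numerator and the denominator thus each change by a factor of at most $1+\varepsilon_0$, and the step is $2\varepsilon_0$-private. The $KJ$ steps together are $(\varepsilon'/J)$-private. The enumeration is post-processing.

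There are at most $K(J+1)$ states, and each gives at most $(5BM/\theta)^{kM^2}$ tuples. The definitions give $5BM/\theta\le K\Lambda^{O(a^2M)}$. Hence the number of tuples is at most
$$K^{2kM^2}\Lambda^{O(a^2kM^3)}.$$
By the choice of $a$, the first factor is at most $16^{kM^2}2^{\xi J/4}\le2^{\mathrm{poly}}n^{\xi/2}$. For the second factor, note that $\Lambda\le\mathrm{poly}\cdot\ln^2n$, and that $(\ln n)^b\le(2b/\xi)^bn^{\xi/2}$ for all $b>0$. So it too is at most $2^{\mathrm{poly}}n^{\xi/2}$. Each step takes time $\mathrm{poly}\cdot(n+|\Omega|)$ and each tuple takes time $\mathrm{poly}$, which gives the time bound.

### B.2 Good steps

We now assume Eq. (3). In particular $\|y_i\|^2\le2$ for every $i$. Define
$$\lambda=\frac\gamma{2n},\qquad F_j=H_j+\lambda I,\qquad c_i=\min_jF_j(y_i),$$
and let $z_i$ attain this minimum. Then
$$\sum_ic_i\le\sum_i\min_jH_j(y_i)+\gamma\le2.\tag{8}$$
Since $M,J\ge16$, we also have
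$$B/\lambda\le JMn/\gamma\le J2^{J/2}\le2^J.\tag{9}$$

In every state, $\|L_j\|\le1$ and $\det L_j>0$. For the analysis, put
$$Z_j^*=L_j^{-\top}F_jL_j^{-1},\qquad\Delta=\prod_j\det L_j.$$
A step with parameters $(j,R,u)$ divides $\Delta$ by $R$. Call the step *good* if $R^2Z_j^*(u)\le4$. Call a state of a walk *valid* if all steps leading to it were good.

**Proposition B.1.** *In a valid state, $\operatorname{tr}Z_j^*\le B$ for all $j$, and $\Delta\ge2^{-kMJ/2}$. Moreover, fewer than $J$ steps have been made.*

*Proof.* Initially $\operatorname{tr}Z_j^*\le2M$. A step multiplies $Z_j^*$ on both sides by $I+(R-1)uu^\top$. This increases the trace by $(R^2-1)Z_j^*(u)$, which is at most $4$ for a good step. After at most $J$ good steps the trace is at most $B$. It follows that
$$\lambda I\preceq F_j\preceq B\,L_j^\top L_j.\tag{10}$$
By Eq. (9), $\det L_j\ge(\lambda/B)^{M/2}\ge2^{-MJ/2}$. Finally, $R_2\ge R_1\ge2^{kM}$. So $J$ good steps would give $\Delta\le2^{-kMJ}$, a contradiction. ∎

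In a given state, call point $i$ *$R$-informative* if $\|L_{z_i}y_i\|^2>R^2c_i$.

**Proposition B.2.** *Suppose that, in a valid state, a step chooses $R$, chooses $j=z_i$ for an $R$-informative point $i$, and draws the rounding $\omega$ of $u_0=L_jy_i/\|L_jy_i\|$. Then the step is good.*

*Proof.* We have $Z_j^*(u_0)=c_i/\|L_jy_i\|^2<R^{-2}$. Also $\|u-u_0\|\le2\|\omega-u_0\|\le1/(R_2\sqrt B)$. Since $\|Z_j^*\|\le B$, the triangle inequality gives $Z_j^*(u)^{1/2}\le1/R+1/R_2\le2/R$. ∎

### B.3 Reaching a terminal state

Call a class $Y_s$ *large* if $|Y_s|\ge|\Omega|/\varepsilon_0$, and *small* otherwise. Put $\eta=\gamma/(16BR_1^2)$. A valid state is *terminal* if every large class satisfies both of the following:

- at most half of its points are $R_1$-informative;
- at most an $\eta$ fraction of its points are $R_2$-informative.

**Lemma B.3.** *A walk visits a terminal state with probability at least $2^{-kMJ/(2a)}$.*

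*Proof.* Consider a valid state and a large class $Y_s$ in which a fraction $f$ of the points are $R$-informative. Each triple $(s,j,R)$ is chosen with probability $1/(2kJ)$. By Eq. (7), $\omega$ is then drawn with probability at least $n_\omega/(2|Y_s|)$. Summing over $j$ and using Proposition B.2, we see that a good step with factor $R$ has probability at least $f/(4kJ)$.

Suppose the state is not terminal. Then either a good step with factor $R_1$ has probability at least
$$\frac1{8kJ}\ge\frac1\Lambda=R_1^{-1/a},$$
or a good step with factor $R_2$ has probability at least
$$\frac\eta{4kJ}=\frac1{\Lambda R_1^2}=R_2^{-1/a}.$$

We claim that from any valid state, a terminal state is reached with probability at least $(2^{-kMJ/2}/\Delta)^{1/a}$. We use backward induction on the number of steps made, which is less than $J$ by Proposition B.1. In a terminal state the claim holds because $\Delta\ge2^{-kMJ/2}$. In any other valid state, there is an $R$ for which a good step with factor $R$ has probability at least $R^{-1/a}$. By induction, the probability of reaching a terminal state is at least
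$$R^{-1/a}\left(2^{-kMJ/2}R/\Delta\right)^{1/a}=\left(2^{-kMJ/2}/\Delta\right)^{1/a}.$$
The initial state has $\Delta=1$. ∎

### B.4 Terminal states give good candidates

**Lemma B.4.** *In a terminal state,*
$$\sum_i\min_j\left(F_j(y_i)+\theta\|L_jy_i\|^2\right)\le\sum_ic_i+4\gamma.$$

*Proof.* Put $g_i=\min_j\|L_jy_i\|^2\le2$. The $i$th summand has two upper bounds. Choosing $j=z_i$ gives $c_i+\theta\|L_{z_i}y_i\|^2$. Choosing the $j$ that attains $g_i$ gives $2Bg_i$, by Eq. (10). Every point falls under at least one of the following four cases.

*(a) Points that are not $R_2$-informative.* By the first bound, their total excess over $c_i$ is at most $\theta R_2^2\sum_ic_i\le2\theta R_2^2$.

*(b) Points in small classes.* There are at most $J|\Omega|/\varepsilon_0=2J^3K|\Omega|/\varepsilon'$ of them. By the first bound, Eq. (3) and $\|L_j\|\le1$, their total excess is at most $3\theta J^3K|\Omega|$. By the choice of $\theta$, cases (a) and (b) together have excess at most $\gamma$.

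*(c) $R_2$-informative points in large classes.* At least half the points of a large class $Y_s$ are not $R_1$-informative. These satisfy $2^{-s}<g_i\le R_1^2c_i$. Hence
$$|Y_s|\,2^{1-s}\le4R_1^2\sum_{i\in Y_s}c_i.$$
At most $\eta|Y_s|$ points of the class are $R_2$-informative, and each has $g_i\le2^{1-s}$. By the second bound, summed over the classes, they contribute at most $8B\eta R_1^2\sum_ic_i\le\gamma$.

*(d) Points in no class.* These have $g_i\le2^{1-J}$. By the second bound and Eq. (9), they contribute at most $4nB2^{-J}\le4n\lambda=2\gamma$. ∎

*Proof of Lemma 3.2.* Privacy and running time were established in Section B.1. By Lemma B.3 and the choice of $K$, some walk visits a terminal state with probability at least $1-e^{-3}\ge0.95$.

In that state, let $Z_j$ be $Z_j^*+\theta I/2$ with its entries rounded to the nearest multiples of $\theta/M$. The rounding error has spectral norm at most $\theta/2$, so $Z_j^*\preceq Z_j\preceq Z_j^*+\theta I$. The entries of $Z_j$ lie in $[-2B,2B]$, so this choice is enumerated. It gives
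$$H_j\preceq F_j\preceq Q_j\preceq F_j+\theta L_j^\top L_j\preceq(1+\lambda+\theta)I\preceq(1+\gamma)I.$$
The tuple is therefore output. Lemma B.4 and Eq. (8) give Eq. (4). ∎

## Appendix C Proofs of the upper bounds

*Proof of Theorem 3.4.* **Privacy.** The $hJ$ calls to Algorithm 1 use a total budget of $h\varepsilon'=\varepsilon/2$. The set $\mathcal R$ depends only on their outputs and on data-independent randomness. It is nonempty, since the tuple with all $Z_j=0$ is always kept. Every summand in Eq. (1) lies in $[0,1]$, so $\mathrm{cost}(\rho;\cdot)$ has sensitivity at most one. By Theorem E.1, the last step is $\varepsilon/2$-private.

**Running time.** Lemma 3.2 gives at most $hJ\,2^{\mathrm{poly}}n^\xi$ rules. Duplicates are removed by sorting, and each rule is scored in time $\mathrm{poly}\cdot(nd^2+d^3)$. Logarithmic factors are absorbed by rescaling $\xi$.

**One repetition.** Assume the event of Lemma 3.1. Let $H_j$ be the projection onto $(\Phi\mathcal S_j^*)^\perp$, which has rank $M-q$. Minimizing over $v\in\mathcal S_j^*$ in Eq. (2) gives
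$$(1-2\gamma)\,\mathrm{dist}^2(x_i,\mathcal S_j^*)-e_i\le H_j(\Phi x_i)\le(1+2\gamma)\,\mathrm{dist}^2(x_i,\mathcal S_j^*)+e_i.\tag{11}$$
Hence $\sum_i\min_jH_j(\Phi x_i)\le(1+3\gamma)\mathrm{OPT}$. Taking $v=0$ in Eq. (2) gives $\sum_{i\in\mathcal I}\|\Phi x_i\|^2\le2|\mathcal I|+\gamma\,\mathrm{OPT}$ for every $\mathcal I$.

Let $T$ be the smallest scale tried that is at least $2\,\mathrm{OPT}$. It exists because $\mathrm{OPT}\le n$, and it satisfies $2/\varepsilon'\le T\le2/\varepsilon'+4\,\mathrm{OPT}$. So Eq. (3) holds for $y_i=\Phi x_i/\sqrt T$. With probability at least $0.95$, Algorithm 1 outputs a tuple satisfying Eq. (4). Fix the first such tuple. This choice is independent of $\Psi$.

Since $H_j\preceq Q_j\preceq(1+\gamma)I$, all but the $q$ smallest eigenvalues of $Q_j$ lie in $[1,1+\gamma]$. Therefore
$$\frac{H_j}{1+\gamma}\preceq\frac{Q_j}{1+\gamma}\preceq\hat Q_j\preceq Q_j.\tag{12}$$
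By Eq. (4),
$$A:=\sum_i\min_j\hat Q_j(\Phi x_i)\le(1+3\gamma)\mathrm{OPT}+5\gamma T\le(1+23\gamma)\mathrm{OPT}+1/\varepsilon'.$$

Let $\rho_0\in\mathcal R$ be the rule obtained from this tuple. The random variable $\sum_i\hat Q_{\rho_0(x_i)}(\Phi x_i)-A$ is nonnegative. By Lemma 3.3, its mean over $\Psi$ is at most $5\gamma A+3$. So with probability at least $0.9$ it is at most $50\gamma A+30$. In that case, Eqs. (11) and (12) give
$$\mathrm{cost}(\rho_0;\mathcal X)\le\sum_i\mathrm{dist}^2(x_i,\mathcal S^*_{\rho_0(x_i)})\le\frac{(1+\gamma)\big((1+50\gamma)A+30\big)+\gamma\,\mathrm{OPT}}{1-2\gamma}.$$
The right side is at most $(1+O(\gamma))\mathrm{OPT}+O(1/\varepsilon')$.

**Selection.** Each repetition produces such a rule with probability at least $0.8$. All $h$ repetitions fail with probability at most $1/n$. Every cost is at most $n$, so failure adds at most one to the expectation.

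A tuple of codes has $krm$ entries, each a multiple of $1/(m^3n)$ in $[-1,1]$. Since duplicates were removed,
$$|\mathcal R|\le h\,(2m^3n+1)^{krm}.$$
By Theorem E.1, selection adds at most $(4/\varepsilon)\ln|\mathcal R|$ in expectation. As $1/\varepsilon'=O(\ln n/\varepsilon)$, rescaling $\gamma$ gives Eq. (6). ∎

*Proof of Theorem 4.1.* Given $\rho$, replacing one point changes $(\Sigma_1,\dots,\Sigma_k)$ by at most $\sqrt2$ in total Frobenius norm. By Theorem E.2, the noisy matrices are $(\varepsilon/2,\delta)$-private. Composition gives the privacy claim.

Let $P_j$ and $\hat P_j$ project onto the top $q$-dimensional eigenspaces of $\Sigma_j$ and $\Sigma_j+E_j$. Optimality of $\hat P_j$ gives
$$\operatorname{tr}\big((P_j-\hat P_j)\Sigma_j\big)\le\operatorname{tr}\big((\hat P_j-P_j)E_j\big)\le2q\|E_j\|.$$
Hence $\mathrm{cost}(\hat{\mathcal C};\mathcal X)\le\mathrm{cost}(\rho;\mathcal X)+2q\sum_j\|E_j\|$. Take expectations and apply Theorems 3.4 and E.3. ∎

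## Appendix D Proofs of the lower bounds

### D.1 Proof of Theorem 5.1

Take $c=10^{-6}$, and put
$$\sigma=\frac1{10\sqrt\alpha},\qquad s=\left\lfloor\frac{\sigma\sqrt d}{100\,\varepsilon}\right\rfloor\ge1.$$
Draw $kq$ independent centers $\mu\sim\mathcal N(0,I/d)$. For each center, draw $s$ raw points $w_i=\mu+\sigma g_i/\sqrt d$ with independent $g_i\sim\mathcal N(0,I)$. The dataset consists of the points $w_i/\|w_i\|$, padded with zeros.

Some $k$ subspaces of dimension $q$ contain all the centers. Also $\mathrm{dist}(w_i/\|w_i\|,\operatorname{span}\mu)\le\|w_i-\mu\|/\|\mu\|$. Hence
$$\mathbb E\,\mathrm{OPT}\le kqs\,\sigma^2\frac d{d-2}\le\frac{kqs}{50\alpha}.\tag{13}$$

We show that the output captures little of any one center $\mu$. Let $P_1,\dots,P_k$ be the output projections. Put $b=d/100$ and
$$f(\mu)=\sum_j\pi_jP_j\mu,\qquad\pi_j=\frac{\exp(b\|P_j\mu\|^2)}{\sum_l\exp(b\|P_l\mu\|^2)}.$$
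Then $\|f\|\le\|\mu\|$. The entropy of $\pi$ is at most $\ln k$, so
$$\langle\mu,f\rangle\ge\max_j\|P_j\mu\|^2-\frac{\ln k}b.$$
With the projections held fixed,
$$\operatorname{div}f=q+2b\Big(\sum_j\pi_j\|P_j\mu\|^2-\|f\|^2\Big)\le q+2b\|\mu\|^2.$$

The output depends on $\mu$ only through the raw points. With those held fixed, the logarithm of the joint density has gradient $-d\mu+(\sqrt d/\sigma)\sum_{i\le s}g_i$ in $\mu$. Integration by parts gives
$$d\,\mathbb E\langle\mu,f\rangle=\mathbb E\operatorname{div}f+\frac{\sqrt d}\sigma\sum_{i=1}^s\mathbb E\langle f,g_i\rangle.\tag{14}$$

To bound the last sum, let $f'$ be defined like $f$ after replacing $w_i$ by a fresh draw around $\mu$. Put $W=\langle f,g_i\rangle$ and $W'=\langle f',g_i\rangle$. Both are at most $\|\mu\|\|g_i\|$ in absolute value, and this bound has mean at most $\sqrt d$. Since $f'$ is independent of $g_i$, we have $\mathbb EW'_+=\mathbb EW'_-\le1/\sqrt{2\pi}$. Apply privacy conditionally on all centers, all raw points and the fresh draw. This gives
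$$\mathbb EW_+\le e^\varepsilon\mathbb EW'_++\delta\sqrt d,\qquad\mathbb EW_-\ge e^{-\varepsilon}\mathbb EW'_--\delta\sqrt d.$$
Thus $\mathbb EW\le(e^\varepsilon-e^{-\varepsilon})/\sqrt{2\pi}+2\delta\sqrt d\le3\varepsilon$. Substituting in Eq. (14),
$$\mathbb E\max_j\|P_j\mu\|^2\le\frac{100\ln k}d+\frac qd+\frac1{50}+\frac{3s\varepsilon}{\sigma\sqrt d}\le\frac1{10}.$$

So the expected squared distance from $\mu$ to the union of the output subspaces is at least $0.9$. For $x=w_i/\|w_i\|$,
$$\|x-\mu\|\le\big|1-\|\mu\|\big|+2\|w_i-\mu\|.$$
The right side has $L^2$ norm at most $\sqrt{2/d}+2\sigma\le0.3$. By the triangle inequality in $L^2$, each nonzero data point has expected cost at least $(\sqrt{0.9}-0.3)^2>0.4$. With Eq. (13), this gives $t\ge kqs/3$. Finally, $s\ge\sqrt{d/\alpha}/(2000\varepsilon)$. ∎

### D.2 Proof of Theorem 5.2

Let $D=kq\ge4$ and $s=\lfloor1/(320\varepsilon)\rfloor\ge1$. For a perfect matching $\mathcal M$ of $[D]$, define $\mathcal X_{\mathcal M}$ as follows. It contains $s$ copies of each of $\mathbf e_1,\dots,\mathbf e_D$, then $s$ copies of $(\mathbf e_l+\mathbf e_{l'})/\sqrt2$ for each pair $\{l,l'\}\in\mathcal M$, and then zeros. The points lie on $D/2$ orthogonal planes and $q$ is even, so $\mathrm{OPT}=0$.

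We claim that for any fixed rule $\rho$ and a uniformly random matching,
$$\Pr_{\mathcal M}\big[\mathrm{cost}(\rho;\mathcal X_{\mathcal M})\le sD/320\big]\le e^{-D/320}.\tag{15}$$
Color $l\in[D]$ by $\rho(\mathbf e_l)$. If some color is used more than $0.6D$ times, that part alone costs at least $s(0.6D-q)\ge sD/10$, and Eq. (15) is immediate. So assume that no color is used this often.

The second-moment matrix of each part is block diagonal with respect to the planes. Any two of the three directions in a plane have a Gram matrix with least eigenvalue at least $1-1/\sqrt2>1/4$. Across all $k$ parts, each plane therefore contributes at least two eigenvalues of size at least $s/4$. It contributes three if its pair is bichromatic. PCA removes only $kq=D$ eigenvalues in total. The cost is thus at least $s/4$ times the number of bichromatic pairs.

Expose $\lceil D/10\rceil$ pairs one at a time, each time revealing the partner of the smallest unmatched index. Each pair is monochromatic with conditional probability at most $(0.6D-1)/(0.8D-1)\le3/4$. The number of bichromatic pairs therefore dominates a binomial variable with mean at least $D/40$. By the Chernoff bound, it is at most $D/80$ with probability at most $e^{-D/320}$. This proves Eq. (15).

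Fix a matching $\mathcal M_0$. Each $\mathcal X_{\mathcal M}$ differs from $\mathcal X_{\mathcal M_0}$ in at most $sD/2$ points. The two output distributions thus differ by a factor of at most $e^{\varepsilon sD/2}\le e^{D/640}$. Averaging over $\mathcal M$ and using Eq. (15), the algorithm achieves cost at most $sD/320$ with probability at most $e^{-D/640}$. Hence
$$t\ge(1-e^{-1/160})\,sD/320=\Omega(kq/\varepsilon).\qquad∎$$

## Appendix E Standard theorems

We use without comment that privacy parameters add under adaptive composition and are preserved by post-processing [23].

**Theorem E.1** (Exponential mechanism [3]). *Let $\mathcal R$ be finite, and suppose that replacing one point changes each score $f(\rho;\mathcal X)$ by at most one. Sampling $\rho\in\mathcal R$ with probability proportional to $e^{-\beta f(\rho;\mathcal X)}$ is $2\beta$-private. Its expected score is at most $\min_\rho f(\rho;\mathcal X)+\beta^{-1}\ln|\mathcal R|$.*

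The utility bound in this form follows because the output distribution has entropy at most $\ln|\mathcal R|$.

**Theorem E.2** (Gaussian mechanism [23]). *Let $\varepsilon,\delta\in(0,1)$, and let a vector-valued statistic have Euclidean sensitivity at most $\tau$. Adding independent centered Gaussian noise of standard deviation $\tau\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate is $(\varepsilon,\delta)$-private.*

**Theorem E.3** ([25]). *If $E$ is a symmetric $d\times d$ matrix with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal, then $\mathbb E\|E\|=O(\sigma\sqrt d)$.*
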